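\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{Distributed Transmission Control Over Positively Correlated Gilbert-Elliott Channels: Exact Two-User Stability Region and a Slow-Fading Law for Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random access over independent Gilbert-Elliott channels with nonnegative correlation in time. A user sees only its own channel, transmits only in the good state, and receives an acknowledgment and a collision indication only for its own transmissions. Dummy packets are allowed. For two users, with or without multipacket reception (MPR), we find the exact stability region over all distributed controls, including those that use the entire local history. It is generated by simple rules: after each collision the users avoid each other for a fixed number of slots, and otherwise they transmit whenever their channels are good. This gives exact conditions for outperforming TDMA and for the optimality of always transmitting. For any fixed number of users without MPR, we show that the loss relative to a centralized channel-aware scheduler is of order $\sqrt{\varepsilon}$ as the fading rate $\varepsilon$ tends to zero, and we find its constant in every positive direction. For identical users with error-free good states, the corresponding law for the total throughput holds uniformly in the number of users. Finally, if faded transmissions are allowed and cause collisions, we show that using them as signals strictly enlarges the region under slow fading.
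\end{abstract}

\section{Introduction}
A centralized scheduler gains from fading by serving a user whose channel is good. In random access each user knows only its own channel, and part of this gain is lost to collisions and idle slots. This paper asks how much of the loss is unavoidable.

For ALOHA [1] without fading, the two-user stability region is due to Tsybakov and Mikhailov [2] and to Rao and Ephremides [3]. Naware, Mergen and Tong [4] extended it to multipacket reception (MPR). Qin and Berry [5] and Adireddy and Tong [6] let the transmission probability depend on the local channel state. On the collision channel, such schemes retain the factor $1/e$ of ALOHA in a large symmetric network. Fanous and Ephremides [7] posed the transmission control problem for two asymmetric users over Gilbert-Elliott channels. They found that when the channels are mostly bad, the best choice of probabilities is to transmit in every good slot, and that the resulting region is a polygon containing the TDMA region. Jeon and Ephremides [8] added channel estimation errors.

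The controls in [7], [8] use only the current channel state, and the regions obtained there involve only the stationary probabilities of the channels. Channel memory is known to help a centralized scheduler that learns from acknowledgments [9]. For a single link, it makes a pause after a failure optimal [10]. With several independent decision makers the problem is harder, because they hold different information. Huang and Lau [11] formulated a version with broadcast feedback as a decentralized Markov decision problem, noted the intractability of that class, and proposed a low-complexity design. Yun, Shin and Yi [12] obtained throughput optimality over Markov channels by means of carrier sensing. Park and van der Schaar [13] studied protocols with memory on a channel without fading. To our knowledge, the stability region over all distributed controls has not been determined for Gilbert-Elliott channels with memory, even for two users.

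In this paper, we determine it for two users, when the channels are nonnegatively correlated, users are silent in the bad state, and feedback goes only to transmitters. The main result is that a deterministic backoff after each collision, combined with time sharing, is optimal. For more users we obtain the sharp slow-fading asymptotics. For example, consider many identical users whose channels are good at most half of the time, in error-free periods of mean length $T$. Their largest stable total rate is $1-\sqrt{2/T}+O(T^{-5/8})$, in place of $1/e$, with no carrier sensing and no feedback other than private acknowledgments.

Section II describes the model. Section III gives the two-user region without MPR, and Section IV adds MPR. Section V treats an arbitrary number of users, and Section VI concludes. The proofs are in the appendices.

\section{System Model}
There are $N$ users and one receiver, and time is divided into slots $t=1,2,\dots$. User $i$ has an infinite buffer, initially empty, with Bernoulli arrivals of rate $\lambda_i$. Its channel $C_i(t)$ is a stationary Markov chain with states 1 (good) and 0 (bad). The chain moves from 0 to 1 with probability $\alpha_i>0$ and from 1 to 0 with probability $\beta_i>0$. All channels and arrival processes are independent. We write
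\[
\pi_i=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad \rho_i=1-\alpha_i-\beta_i,
\]
and assume throughout that $\rho_i\ge0$. Thus
\begin{equation}
b_i(t)=\Pr[C_i(s+t)=1\mid C_i(s)=1]=\pi_i+(1-\pi_i)\rho_i^{\,t}
\end{equation}
is nonincreasing in $t\ge1$.

Each user observes its own channel at the start of the slot. As in the optimal controls of [7], it transmits only in the good state. This is no restriction if a faded transmission does not reach the receiver at all. The opposite case is considered in Theorem 3(b).

A lone transmission of user $i$ is decoded with probability $f_i>0$. A slot with two or more transmissions is a \emph{collision}. Without MPR, all its packets are lost. With MPR, which we consider only for $N=2$, the packet of user $i$ survives a collision with probability $\tilde f_i<f_i$. Decoding uses fresh randomness in each slot.

A user that transmits learns whether its packet was decoded and whether the slot was a collision. A silent user learns nothing. When $f_i=1$ and there is no MPR, this is the ordinary acknowledgment. In the other cases, our outer bounds remain valid without the collision indication, but our schemes use it.

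A \emph{distributed control} chooses the action of each user as an arbitrary function of the slot number, a shared random seed, and that user's own channel states, arrivals and feedback so far. It may be designed using the system parameters, including $\lambda$. A user with an empty queue may send a dummy packet. The system is \emph{stable} if $\sup_t\Pr[Q_i(t)>x]\to0$ as $x\to\infty$ for every queue $Q_i$. The \emph{stability region} $\cS$ is the closure of the set of vectors $\lambda$ for which some distributed control is stable.

We first remove the queues from the problem. A \emph{rule} is a deterministic control in which a user's action depends only on the slot number, its own channel states, and which of its own transmissions collided. For weights $w\ge0$, put
\[
v_i=w_if_i .
\]
The \emph{reward} of a slot is $v_i$ if user $i$ is good and transmits alone. It is $w_1\tilde f_1+w_2\tilde f_2$ for a collision with MPR, and zero in all other cases. Let $V_n(w)$ be the largest expected reward of a rule in $n$ slots.

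\medskip\noindent\textit{Lemma 1:} The limit $H(w)=\lim_n V_n(w)/n$ exists and equals $\sup_nV_n(w)/n$. Moreover,
\begin{equation}
\cS=\{\lambda\ge0:\ w\cdot\lambda\le H(w)\text{ for all }w>0\},\qquad H(w)=\max_{\lambda\in\cS}w\cdot\lambda .
\end{equation}
\textit{Proof:} See Appendix A.

\section{Stability Region without MPR}
Let $N=2$. A collision tells both users that both channels are good, so another one is likely if they keep transmitting. This suggests the following rules.

Let $\sigma=(\sigma_1,\dots,\sigma_k)\in\{1,2\}^k$ be a word of length $k\ge0$. Under the \emph{backoff rule} $\sigma$, user $\sigma_t$ is silent in the $t$-th slot after each collision, for $t=1,\dots,k$. Apart from this, both users transmit whenever their channels are good. Each user needs only one counter. The empty word gives the \emph{greedy rule}, which transmits in every good slot. Put
\[
B_k=1+\sum_{t=1}^kb_1(t)b_2(t).
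\]

\noindent\textit{Theorem 1:} For two users without MPR, the backoff rule $\sigma$ has service rates
\begin{equation}\label{eq:rates}
\mu_i(\sigma)=f_i\Big[\pi_i-\frac{\pi_1\pi_2}{B_k}\Big(1+\sum_{t:\,\sigma_t=i}b_i(t)\Big)\Big].
\end{equation}
The region $\cS$ consists of the rate pairs dominated by a point of the closed convex hull of the points $\mu(\sigma)$. For every $w>0$,
\begin{equation}\label{eq:H}
H(w)=v_1\pi_1+v_2\pi_2-\pi_1\pi_2\inf_{k\ge0}\theta_k,
\end{equation}
where $d=v_1+v_2$ and
\begin{equation}\label{eq:theta}
\theta_k=\frac{1}{B_k}\Big(d+\sum_{t=1}^k\min\{v_1b_1(t),\,v_2b_2(t)\}\Big).
\end{equation}
An optimal word silences, at step $t$, a user with the smaller value of $v_ib_i(t)$. Its length is the first $k$ for which
\begin{equation}\label{eq:stop}
\min\Big\{\frac{v_1}{b_2(k+1)},\frac{v_2}{b_1(k+1)}\Big\}\ge\theta_k .
\end{equation}
If there is no such $k$, it is optimal to serve only one user.

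\noindent\textit{Proof:} See Appendix B.
\medskip

The converse covers controls in which the users react to their private channel histories or signal to each other through collisions. Its key step is that, whatever the control, the absence of a collision is never evidence that the other channel is good.

We can now answer the questions of [7] for the class of all distributed controls. The TDMA region is the triangle with vertices $0$, $(f_1\pi_1,0)$ and $(0,f_2\pi_2)$. For $\pi_1+\pi_2\le1$, the polygon of [7] is the convex hull of this triangle and the greedy point $\mu(\emptyset)$.

\medskip\noindent\textit{Corollary 1:} For two users without MPR:
\begin{itemize}
\item[(a)] The greedy point is Pareto optimal in $\cS$ if and only if $b_1(1)+b_2(1)\le1$, that is, $\beta_1+\beta_2\ge1$.
\item[(b)] The region $\cS$ is strictly larger than the TDMA region if and only if $\pi_1+\pi_2<1+\Delta$, where
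\begin{equation}
\Delta=\sum_{t\ge1}\big[b_1(t)b_2(t)-\min\{\pi_2b_1(t),\,\pi_1b_2(t)\}\big].
\end{equation}
Otherwise the two regions coincide.
\item[(c)] Let $\pi_1+\pi_2\le1$. Then $\cS$ equals the polygon of [7] if $\rho_1=\rho_2=0$, and is strictly larger if $\rho_1,\rho_2>0$.
\end{itemize}
\textit{Proof:} See Appendix B.
\medskip

Memory therefore splits the single threshold $\pi_1+\pi_2=1$ of [7] into two. The greedy point is suboptimal as soon as the good periods of both users last more than two slots on average, however rare those periods are. On the other hand, TDMA can be beaten for any stationary probabilities if the memory is long enough.

As an example, take $f_i=1$ and $\alpha_i=\beta_i=0.05$. TDMA and the greedy rule both have total rate $0.5$, and a centralized scheduler has $0.75$. By Theorem 1, the distributed optimum is about $0.669$, attained with $k=6$.

\section{Effect of MPR Capability}
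MPR lowers the price of a collision but does not change what a collision reveals. Let $\delta_i=1-\tilde f_i/f_i\in(0,1]$.

\medskip\noindent\textit{Theorem 2:} For two users with MPR, Theorem 1 holds with $d=\delta_1v_1+\delta_2v_2$ and
\begin{equation}\label{eq:ratesmpr}
\mu_i(\sigma)=f_i\Big[\pi_i-\frac{\pi_1\pi_2}{B_k}\Big(\delta_i+\sum_{t:\,\sigma_t=i}b_i(t)\Big)\Big].
\end{equation}
Corollary 1 holds with the condition in (a) replaced by $\delta_2b_1(1)+\delta_1b_2(1)\le1$, and with $\pi_1+\pi_2$ replaced by $\delta_2\pi_1+\delta_1\pi_2$ in (b) and (c).

\noindent\textit{Proof:} See Appendix B.
\medskip

For memoryless channels, both thresholds reduce to the one in Lemma 2 of [7].

\section{Stability Analysis for Many Users}
We now allow any $N$, without MPR. Let $G$ be the random set of users that are good in a given slot. The stability region of a centralized scheduler that sees all channels [14] has support function
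\[
H_{\rm cen}(w)=\E\max_{i\in G}v_i,
\]
where the maximum of the empty set is zero.

Let $\alpha_i=\varepsilon a_i$ and $\beta_i=\varepsilon c_i$, with $a_i,c_i>0$ fixed. The law of $G$ does not depend on $\varepsilon$. For $|G|\ge2$, let $v_G\ge v'_G$ be the two largest entries of $(v_i)_{i\in G}$. Let $c_G$ be the least $c_i$ among the users $i\in G$ with $v_i=v_G$.

We also consider a variant with \emph{audible fades}. Here a user may transmit in the bad state. Its packet is lost, but it collides with any other transmission, as in the service equations of [7]. Lemma 1 and its proof apply to this variant unchanged.

\medskip\noindent\textit{Theorem 3:} Fix $N$, $w>0$ and the numbers $a_i,c_i,f_i$. Without MPR, as $\varepsilon\to0$,
\begin{equation}\label{eq:sqrt}
H(w)=H_{\rm cen}(w)-\sqrt{\varepsilon}\;\E\Big[\sqrt{2c_Gv'_Gd_G}\;\mathbf 1\{|G|\ge2\}\Big]+O(\varepsilon^{2/3}),
\end{equation}
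where
\begin{itemize}
\item[(a)] $d_G=v_G$ in the model of Section II;
\item[(b)] $d_G=v_G-v'_G$ with audible fades.
\end{itemize}
\textit{Proof:} See Appendix C.
\medskip

The constant has a simple meaning. The best good user holds the channel, and the second best can discover that the holder has faded only by transmitting. Probing every $k$ slots costs $d_G/k$ per slot, while late discovery costs about $\varepsilon c_Gv'_Gk/2$. This is the balance familiar from optimal checkpointing [15]. The theorem shows that no control improves on it to first order.

With audible fades, the holder can leave the probe slots free and jam one of them only after it has faded. If all $v_i$ are equal and $N\ge2$, this reduces the loss from order $\sqrt\varepsilon$ to $O(\varepsilon^{2/3})$. Silence in the bad state, which is optimal among the controls of [7], is then strictly suboptimal for small $\varepsilon$.

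The error term in (\ref{eq:sqrt}) depends on $N$. For the total throughput of identical users, this dependence can be removed.

\medskip\noindent\textit{Theorem 4:} In the model of Section II without MPR, let $f_i=1$, $\alpha_i=\alpha$ and $\beta_i=\beta$ for all $i$. Let $\lambda_{\max}$ be the largest total rate in $\cS$. There is an absolute constant $K$ such that, for all $N$, $\alpha$ and $\beta$,
\begin{equation}
\Big|\lambda_{\max}-\Pr[|G|\ge1]+\sqrt{2\beta}\,\Pr[|G|\ge2]\Big|\le K(\alpha+\beta)^{5/8}.
\end{equation}
\textit{Proof:} See Appendix D.
\medskip

By symmetry and convexity, $\lambda_{\max}$ is attained with equal rates. Taking $\alpha\le\beta=1/T$ and letting $N\to\infty$ gives the formula quoted in the introduction.

\section{Conclusion}
For nonnegatively correlated Gilbert-Elliott channels, with silence in the bad state and feedback to transmitters only, we found the two-user stability region over all distributed controls. Deterministic backoff and time sharing achieve it. For more users without MPR, distributed control approaches centralized scheduling as the fading slows, and we found the leading term of the gap.

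Our schemes use dummy packets and are tuned to the system parameters, and we make no claim about delay. The exact region at a fixed fading rate remains open for three or more users. For two users it remains open under negative correlation, with audible fades, and when the feedback does not identify collisions.

\appendices
\section{Proof of Lemma 1}
The channels are stationary, so running one rule after another gives $V_{n+n'}\ge V_n+V_{n'}$. Hence the limit exists and equals the supremum.

Suppose a control is stable. Then $Q_i(n)/n$ is bounded and tends to zero in probability. The expected number of departures of user $i$ in $n$ slots is therefore $\lambda_in-o(n)$. The decoding randomness of a slot is independent of the actions in that slot, so the expected weighted number of departures is at most the expected reward. Now condition on all arrivals, all decoding randomness and the seed. These are independent of the channels, and once they are fixed the control is a rule. The expected reward is thus at most $V_n(w)$, and $w\cdot\lambda\le H(w)$.

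Conversely, take a rule for $n$ slots with mean service vector $\mu$ per slot. Restart it every $n$ slots, sending dummy packets when needed. The numbers of arrivals $A$ and of offered services $S$ of a user in successive blocks form a stationary ergodic sequence. At block boundaries its queue satisfies $Q'\le(Q-S)^++A$. By Loynes' theorem [16], such a queue is stable when $\E A<\E S$. Thus $\cS$ contains every nonnegative vector dominated by $\mu$.

Concatenating rules shows that the closure of the set of these vectors $\mu$ is convex. Its support function on $w\ge0$ is $H$. The lemma follows from the separating hyperplane theorem and the continuity of $H$.

\section{Proofs of Theorems 1 and 2 and Corollary 1}
We treat the MPR case. The case without MPR is $\delta_1=\delta_2=1$. Let $X_i(t)\le C_i(t)$ indicate a transmission, and let $K_i(t)=C_i(t)-X_i(t)$ indicate a skipped good slot. The reward of a slot is
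\begin{equation}\label{eq:reward}
v_1C_1+v_2C_2-\big(v_1K_1+v_2K_2+dX_1X_2\big).
\end{equation}
Put $\theta=\inf_k\theta_k$ and
\[
m(t)=\min\Big\{\frac{v_1}{b_2(t)},\frac{v_2}{b_1(t)}\Big\}.
\]
The sequence $m(t)$ is nondecreasing, with a limit $m(\infty)$, and
\begin{equation}\label{eq:avg}
\theta_kB_k=d+\sum_{t=1}^kb_1(t)b_2(t)m(t).
\end{equation}

\subsection{Achievability}
Under a backoff rule, collisions are renewal epochs with finite mean spacing. A cycle runs from the slot after one collision through the next collision. Its expected number of slots with both channels good is $B_k$: the first $k$ slots contribute $\sum_{t\le k}b_1(t)b_2(t)$, and exactly one such slot follows. The long-run frequency of these slots is $\pi_1\pi_2$. By the renewal reward theorem, cycles occur at rate $\pi_1\pi_2/B_k$.

In each cycle, user $i$ has one collision and skips on average $\sum_{t:\sigma_t=i}b_i(t)$ good slots. This gives (\ref{eq:ratesmpr}). Truncating the rule to $n$ slots and letting $n\to\infty$ shows that $\mu(\sigma)\in\cS$. The best word of length $k$ has
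\[
w\cdot\mu(\sigma)=v_1\pi_1+v_2\pi_2-\pi_1\pi_2\theta_k .
\]
Hence $H(w)$ is at least the right side of (\ref{eq:H}).

\subsection{Converse}
Take any rule for $n$ slots, and continue it with the greedy rule after slot $n$. Each later slot is a collision with conditional probability at least $\alpha_1\alpha_2$. Divide time into cycles, each ending with a collision, the first beginning at slot 1. All cycles have finite mean length. Define
\[
Y=\theta C_1C_2-v_1K_1-v_2K_2-dX_1X_2 .
\]
We claim that the sum of $Y$ over a cycle has nonpositive expectation, given the complete history before that cycle.

Condition on this history and number the slots from the start of the cycle. The two channels are still independent Markov chains, and
\begin{equation}\label{eq:start}
\Pr[C_i(t)=1]\le b_i(t).
\end{equation}
Indeed, equality holds after a collision, and the left side is $\pi_i$ in the first cycle.

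Let $S_i(t)$ be the action that user $i$ would take in slot $t$ if none of its earlier transmissions in the cycle had collided. It is a function of $C_i(1),\dots,C_i(t)$ alone. The cycle ends at
\[
\tau=\min\{t:S_1(t)=S_2(t)=1\},
\]
and $X_i(t)=S_i(t)$ for $t\le\tau$.

Fix the entire path $C_2$. Then $S_2$ is a deterministic sequence, and $\tau$ is a stopping time of $C_1$ with $C_1(\tau)=1$. By the Markov property and the monotonicity of $b_1$,
\[
\Pr[C_1(t)=1,\ \tau<t\mid C_2]=\E\big[b_1(t-\tau)\mathbf 1\{\tau<t\}\mid C_2\big]\ge b_1(t)\Pr[\tau<t\mid C_2].
\]
Subtracting this from (\ref{eq:start}), which also holds given $C_2$, we obtain
\begin{equation}\label{eq:key}
\Pr[C_1(t)=1,\ \tau\ge t\mid C_2]\le b_1(t)\Pr[\tau\ge t\mid C_2].
\end{equation}

Let $y_i(t)=\Pr[\tau\ge t,\ K_i(t)=1]$. Multiply (\ref{eq:key}) by $C_2(t)-S_2(t)$, a nonnegative function of $C_2$, and take expectations:
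\[
\Pr[\tau\ge t,\ K_2(t)=1,\ C_1(t)=1]\le b_1(t)y_2(t).
\]
The same inequality holds with the users exchanged.

Let $g(t)=\Pr[\tau>t,\ C_1(t)=C_2(t)=1]$. On this event, at least one user skips slot $t$. Hence $g(t)\le b_2(t)y_1(t)+b_1(t)y_2(t)$, and so
\[
m(t)g(t)\le v_1y_1(t)+v_2y_2(t).
\]
Also $g(t)\le b_1(t)b_2(t)$, by (\ref{eq:start}) and independence. Since $Y(\tau)=\theta-d$,
\begin{align*}
\E\sum_{t=1}^{\tau}Y(t)&=\theta-d+\sum_{t\ge1}\big[\theta g(t)-v_1y_1(t)-v_2y_2(t)\big]\\
&\le\theta-d+\sum_{t\ge1}b_1(t)b_2(t)\,\big(\theta-m(t)\big)^+\\
&=\sup_{k\ge0}\Big\{\theta-d+\sum_{t=1}^kb_1(t)b_2(t)\big(\theta-m(t)\big)\Big\}\\
&=\sup_{k\ge0}B_k(\theta-\theta_k)\le0 .
\end{align*}
The third line uses the monotonicity of $m$, and the last uses (\ref{eq:avg}). This proves the claim.

At most $n$ cycles begin in slots $1,\dots,n$, and whether a cycle does so is determined by the history before it. The expected sum of $Y$ over these cycles is therefore nonpositive. They extend beyond slot $n$ by at most $1/(\alpha_1\alpha_2)$ slots on average, and $Y$ is bounded. Thus $\E\sum_{t\le n}Y(t)$ is bounded above by a constant that depends neither on $n$ nor on the rule. By (\ref{eq:reward}),
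\[
V_n(w)\le n\,(v_1\pi_1+v_2\pi_2-\theta\pi_1\pi_2)+O(1).
\]
This proves (\ref{eq:H}). Since $H(w)=\sup_\sigma w\cdot\mu(\sigma)$ for all $w>0$, Lemma 1 gives the description of $\cS$.

\subsection{The Optimal Backoff and the Thresholds}
By (\ref{eq:avg}), $\theta_{k+1}$ is a weighted average of $\theta_k$ and $m(k+1)$, with positive weights. The sequence $\theta_k$ therefore decreases until (\ref{eq:stop}) first holds. From then on $\theta_k\le\theta_{k+1}\le m(k+1)\le m(k+2)$, so it never decreases again. In all cases $\theta_k\to m(\infty)$. If (\ref{eq:stop}) never holds, then $\theta=m(\infty)$ and $H(w)=\max_iv_i\pi_i$.

It remains to prove the three parts of the corollary.

(a) A Pareto optimal point of $\cS$ maximizes $w\cdot\lambda$ for some nonzero $w\ge0$. For the greedy point this $w$ must be positive, because $\mu_i(\emptyset)<f_i\pi_i$. Conversely, a maximizer for a positive $w$ is Pareto optimal. The greedy point is a maximizer exactly when $m(1)\ge\theta_0=d$, that is, when
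\[
v_1\ge d\,b_2(1)\quad\text{and}\quad v_2\ge d\,b_1(1).
\]
Since $d=\delta_1v_1+\delta_2v_2$, these inequalities imply $\delta_1b_2(1)+\delta_2b_1(1)\le1$. Under that condition, they hold for $v=(b_2(1),b_1(1))$.

(b) Take $v_i=1/\pi_i$. The TDMA region is $\{\lambda\ge0:w\cdot\lambda\le1\}$, and it lies in $\cS$. The inclusion is strict exactly when $H(w)>1$, that is, when $\pi_1\pi_2\theta_k<1$ for some $k$. This inequality reads
\[
\delta_1\pi_2+\delta_2\pi_1<1+\sum_{t=1}^k\big[b_1(t)b_2(t)-\min\{\pi_2b_1(t),\pi_1b_2(t)\}\big].
\]
The summands are nonnegative, and (b) follows.

(c) The polygon lies in $\cS$ and has support function $v_1\pi_1+v_2\pi_2-\pi_1\pi_2\min\{d,m(\infty)\}$. If $\rho_1=\rho_2=0$, then $m$ is constant and this equals $H(w)$.

Now let $\rho_1,\rho_2>0$. At $v=(\pi_2,\pi_1)$ we have $d\le1=m(\infty)$, while $d>m(\infty)$ when $v_1$ is small enough. By continuity, $d=m(\infty)$ for some positive $v$. For that $v$ we have $m(1)<m(\infty)=d$, so $\theta_1<\min\{d,m(\infty)\}$. Hence $\cS$ is strictly larger than the polygon.

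\section{Proof of Theorem 3}
The \emph{loss} of a slot is the largest $v_i$ among its good users minus its reward. It is nonnegative, and $H_{\rm cen}-H$ is the least long-run mean loss. Put
\[
L=\lceil\varepsilon^{-2/3}\rceil,\qquad \gamma_G=\varepsilon c_Gv'_G .
\]

We will use the following inequality here and in Appendix D. Mark $J$ of the slots $1,\dots,L$. Let $r(t)$ be the distance from $t$ back to the last marked slot not exceeding $t$, or to 0 if there is none. For all $d,\gamma\ge0$,
\begin{equation}\label{eq:gaps}
dJ+\gamma\sum_{t=1}^Lr(t)\ge(L+1)\big(\sqrt{2d\gamma}-\gamma/2\big)-d .
\end{equation}
To see this, note that the marks cut $[0,L+1]$ into intervals of lengths $n_0,\dots,n_J$, and that $\sum_tr(t)=\sum_jn_j(n_j-1)/2$. Then sum the inequalities $d+\gamma n_j^2/2\ge n_j\sqrt{2d\gamma}$.

\subsection{Converse}
Fix a rule and a block of $L$ slots, numbered $1,\dots,L$. Condition on all channel states up to slot 0. Let $G$ be the good set in slot 0, and suppose $|G|\ge2$.

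Let $\omega_0$ be the realization in which no channel changes during the block. For $i\in G$, let $\omega_{i,u}$ be the realization whose only change is that user $i$ is bad from slot $u$ on. Their probabilities are $1-O(\varepsilon L)$ and $\varepsilon c_i(1-O(\varepsilon L))$, respectively.

In case (a), mark the slots that are collisions under $\omega_0$. Each has loss $d_G$ under $\omega_0$. For an unmarked slot $t$ there are two possibilities.
\begin{itemize}
\item Under $\omega_0$ the slot is idle, or is used by a user with $v_i<v_G$. Its loss under $\omega_0$ is then at least a positive constant, which exceeds $\gamma_Gr(t)$ for small $\varepsilon$.
\item Under $\omega_0$ the slot is used by a user $i$ with $v_i=v_G$. Take any of the $r(t)$ slots $u$ with $t-r(t)<u\le t$. Under $\omega_0$ there is no collision in $[u,t]$, so deleting the transmissions of $i$ there changes no other user's feedback. Hence slot $t$ is idle under $\omega_{i,u}$, with loss $v'_G$. Note that $c_i\ge c_G$.
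\end{itemize}

In case (b), choose $h\in G$ with $v_h=v_G$ and $c_h=c_G$. Mark the slots in which a user other than $h$ transmits under $\omega_0$. Each has loss at least $d_G$ under $\omega_0$. Let $t$ be unmarked and $t-r(t)<u\le t$. Under $\omega_0$ the other users are silent throughout $[u,t]$ and receive no feedback. They are therefore also silent there under $\omega_{h,u}$, and slot $t$ has loss $v'_G$ in that realization.

In both cases, the conditional expected loss of the block is at least
\[
(1-O(\varepsilon L))\Big(d_GJ+\gamma_G\sum_tr(t)\Big).
\]
By (\ref{eq:gaps}), this is at least $L\sqrt{2d_G\gamma_G}-O(1)$. Averaging over $G$ and over blocks gives the upper bound on $H$ in (\ref{eq:sqrt}).

\subsection{Achievability}
We construct a rule for one frame, consisting of a roll call followed by $L$ data slots. It passes messages through deliberate collisions, an idea also used in multiplayer bandits [17].

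The roll call has one slot for each pair of users, in which those two transmit if they are good. If no channel changes during the roll call, every good user learns the good set $G$.

If $G$ is nonempty, the \emph{holder} $h$ is a user of $G$ with the largest $v_i$ and, among these, the least $c_i$. If $|G|\ge2$, the \emph{successor} $s$ is a user of $G\setminus\{h\}$ with the largest $v_i$. Remaining ties are broken by index. For $|G|\ge2$, the \emph{probe slots} are the data slots whose numbers are multiples of
\[
k=\begin{cases}\big\lceil\sqrt{2d_G/\gamma_G}\,\big\rceil&\text{if }d_G>0,\\[2pt] \lceil\varepsilon^{-1/3}\rceil&\text{if }d_G=0.\end{cases}
\]
For $|G|\le1$ there are no probe slots. In the data slots the users act as follows.
\begin{itemize}
\item While it is good, the holder transmits in every non-probe slot. If it has a collision in a non-probe slot $t\equiv j\pmod N$ with $v_j>v_h$, it stops for the rest of the frame.
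\item A user $j\notin G$ that becomes good transmits in the first two slots $t\equiv j\pmod N$ from then on. If the second is collision free, it \emph{takes over}, meaning that it transmits in all its remaining good slots of the frame. Otherwise it stops.
\item In case (a), the holder and the successor both transmit in the probe slots while they are good. The successor takes over after a collision-free probe.
\item In case (b), a good holder is silent in the probe slots. A holder that has become bad transmits in the next probe slot only. A good successor transmits in the probe slots, and after a collision it transmits again in the following slot. It takes over if that slot is collision free, and stops otherwise.
\item All other users are silent.
\end{itemize}

Condition on the good set $G$ in the first slot of the frame. Call the frame \emph{regular} if it has at most one channel change, and this change lies neither in the roll call nor within $2N$ slots of a probe slot. The probability of an irregular frame is $O(\varepsilon^2L^2+\varepsilon+\varepsilon L/k)=O(\varepsilon^{2/3})$. Irregular frames and the roll call thus contribute $O(1)$ to the expected loss. Terms involving $k$ are omitted, here and below, when $|G|\le1$.

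If no channel changes, the data slots lose at most $d_GL/k$. A regular frame with one change is of one of three kinds.
\begin{itemize}
\item A user of $G\setminus\{h\}$ becomes bad. Only probe slots have a loss.
\item A user $j\notin G$ becomes good. Within $2N$ slots it takes over if $G$ is empty or $v_j>v_h$, and stops otherwise. Only probe slots and $O(1)$ other slots have a loss.
\item The holder becomes bad. Apart from probe slots, the loss is $v'_G$ per slot until the next probe, at which the successor takes over. If $|G|=1$ there is no loss.
\end{itemize}
These frames have total probability $O(\varepsilon L)$. The holder becomes bad in a given slot with probability at most $\varepsilon c_G$. The waits until the next probe, summed over all slots, total at most $(L+k)k/2$. The expected loss of the frame is therefore at most
\[
\frac{d_GL}{k}+\frac{\gamma_G(L+k)k}{2}+O\Big(1+\varepsilon L\Big(1+\frac Lk\Big)\Big)=L\sqrt{2d_G\gamma_G}+O(1)
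\]
if $|G|\ge2$, and $O(1)$ otherwise. Averaging over $G$ and applying Lemma 1 completes the proof.

\section{Proof of Theorem 4}
Put $\varepsilon=\alpha+\beta$, $\pi=\alpha/\varepsilon$ and $P_j=\Pr[|G|\ge j]$. All implied constants in this appendix are absolute. By enlarging $K$, we may assume that $\varepsilon$ is small.

Call a slot \emph{wasted} if some user is good but there is no success. By Lemma 1 with unit weights, $P_1-\lambda_{\max}$ is the least long-run fraction of wasted slots. When $N$ is large, many channels change in every block, so the argument of Appendix C no longer applies.

\subsection{Converse}
Let $L=\lceil\varepsilon^{-5/8}\rceil$ and $\gamma=\beta(1-\varepsilon L)$. We may assume $\varepsilon L\le1/2$. Fix a rule and a block of slots $1,\dots,L$. Condition on the channel states up to slot 0, and suppose that at least two users are good in slot 0. It suffices to show that the expected number of wasted slots in the block is at least $L\sqrt{2\beta}-O(1)$.

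\medskip\noindent\emph{Step 1: an independent cutoff for each channel.} We show that on the block each channel can be represented as
\begin{equation}\label{eq:cut}
C_i(t)=C_i^0(t)\,\mathbf 1\{t<U_i\},\qquad\Pr[U_i=u]=\gamma(1-\gamma)^{u-1}\quad(u\ge1),
\end{equation}
where the binary processes $C_i^0$ and the times $U_i$ are all independent.

For a binary word $x$ of length $t\le L$, let $\nu(x)$ be the probability that the channel begins with $x$. Write $x_{<u}$ for the first $u-1$ letters of $x$. Define $\eta(\emptyset)=1$ and
\begin{equation}\label{eq:eta}
\eta(x)=\nu(x)-\gamma\sum_{1\le u\le t:\ x_u=\dots=x_t=0}\eta(x_{<u}).
\end{equation}
We check by induction that $0\le\eta\le\nu$. If $x$ ends in 1, the sum is empty. Otherwise, let the final run of zeros of $x$ begin at position $s$.

If the state in slot $s-1$ is good, then $\nu(x)\ge\nu(x_{<s})\beta(1-\alpha L)$, while the sum is at most $\nu(x_{<s})(1+\beta L)$. Since $\gamma(1+\beta L)\le\beta(1-\alpha L)$, we get $\eta(x)\ge0$. In the remaining case, $s=1$ and the state in slot 0 is bad. Then $\nu(x)\ge1-\alpha L\ge\gamma L$ and the sum is at most $L$, so again $\eta(x)\ge0$.

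Equation (\ref{eq:eta}) also gives $\eta(x0)+\eta(x1)=(1-\gamma)\eta(x)$. Hence the numbers $\eta(x)/(1-\gamma)^t$ are the prefix probabilities of a process $C_i^0$. With this process, (\ref{eq:eta}) says exactly that the right side of (\ref{eq:cut}) has law $\nu$.

\medskip\noindent\emph{Step 2: pivotal users.} Fix all the paths $C_i^0$. The run of the rule is now a function of $U=(U_1,\dots,U_N)$. Let $J$ be the number of collisions in the block and $I$ the number of wasted idle slots, so that $I+J$ slots are wasted. Define $r(t)$ as in (\ref{eq:gaps}), with the collisions marked.

Fix $t\le L$. The run up to slot $t$ does not distinguish between values $U_i>t$, so we merge them into one value $\infty$. Then
\begin{equation}\label{eq:ratio}
\frac{\Pr[U_i=u]}{\Pr[U_i=\infty]}\ge\gamma\quad(u\le t),\qquad\frac{\Pr[U_i\le t]}{\Pr[U_i=\infty]}\le2\varepsilon L .
\end{equation}
Let $U^i$ be $U$ with $U_i$ replaced by $\infty$, and define $U^{ij}$ similarly. Call user $i$ \emph{pivotal} for $U$ if
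\begin{itemize}
\item $U_i\le t$, and slot $t$ is idle and wasted under $U$; and
\item under $U^i$, user $i$ transmits in slot $t$ and there is no collision in $[U_i,t]$.
\end{itemize}
For a pivotal $i$, induction over the slots shows that the other users have the same actions and feedback under $U$ and $U^i$ up to slot $t$. In particular, the transmissions of $i$ in $[U_i,t]$ under $U^i$ fall in slots that are idle under $U$. Let $p_t$ be the number of pivotal users.

Let $F_t$ be the event that slot $t$ is a success and has at least two good users. Take a configuration in $F_t$, with successful user $i$. Change its $U_i$ from $\infty$ to any $u$ with $t-r(t)<u\le t$. No other user's feedback changes up to slot $t$, so slot $t$ becomes idle and wasted, and $i$ becomes pivotal. The new configuration and $i$ determine the old configuration and $u$. By (\ref{eq:ratio}),
\begin{equation}\label{eq:first}
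\E p_t\ge\gamma\,\E[r(t)\mathbf 1_{F_t}].
\end{equation}

\medskip\noindent\emph{Step 3: two pivotal users force a collision.} Suppose $i$ and $j$ are both pivotal for $U$. Consider the transmissions that $i$ adds in $[U_i,t]$ under $U^i$, and those that $j$ adds in $[U_j,t]$ under $U^j$. Both sets contain slot $t$. Let $t'$ be their first common slot.

Under $U^{ij}$, up to and including slot $t'$, user $i$ acts as under $U^i$, user $j$ acts as under $U^j$, and all other users act as under $U$. This follows by induction over the slots. Before $t'$, the added transmissions occupy distinct slots that are idle under $U$, so each user receives the same feedback as in the run it is following.

Under $U^{ij}$, the transmitters in slot $t'$ are thus exactly $i$ and $j$. By (\ref{eq:ratio}),
\[
\Pr[i,j\text{ pivotal}]\le4\varepsilon^2L^2\,\Pr[\text{some slot of the block has transmitter set }\{i,j\}].
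\]
Different pairs require different collision slots. Summing over pairs gives $\E\binom{p_t}{2}\le4\varepsilon^2L^2\,\E J$.

Now $p_t\le\mathbf 1\{p_t\ge1\}+\binom{p_t}{2}$, and $p_t\ge1$ implies that slot $t$ is idle and wasted. Summing (\ref{eq:first}) over $t$ and averaging over the paths $C_i^0$, we obtain
\begin{equation}\label{eq:second}
\gamma\sum_{t=1}^L\E[r(t)\mathbf 1_{F_t}]\le\E I+4\varepsilon^2L^3\,\E J .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Choose two users that are good in slot 0, and let $A$ be the event that both stay good throughout the block. Then $\Pr[A]\ge1-2\varepsilon L$. On $A$, every slot is a collision, a wasted idle slot, or a slot in which $F_t$ holds. Hence on $A$,
\[
\sum_tr(t)\le LI+\sum_tr(t)\mathbf 1_{F_t}.
\]
Together with (\ref{eq:second}), this gives
\[
\E\Big[\Big(J+\gamma\sum_tr(t)\Big)\mathbf 1_A\Big]\le(1+\varepsilon L+4\varepsilon^2L^3)\,\E[I+J].
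\]
Apply (\ref{eq:gaps}) with $d=1$ to the left side. Since $\varepsilon L+\varepsilon^2L^3=O(\varepsilon^{1/8})$ and $L\sqrt\beta=O(\varepsilon^{-1/8})$, we get $\E[I+J]\ge L\sqrt{2\beta}-O(1)$. Averaging over the history and over blocks yields
\[
\lambda_{\max}\le P_1-P_2\sqrt{2\beta}+O(\varepsilon^{5/8}).
\]

\subsection{Achievability}
Let $\ell=\lceil\ln(1/\varepsilon)\rceil$. We use only $n=\min\{N,\lceil\ell/\pi\rceil\}$ users, and from now on $G$ and the word ``wasted'' refer to them. This lowers $P_1$ by at most $e^{-\ell}\le\varepsilon$ and does not raise $P_2$. We have $n\pi\le\ell+1$. With $D=6(\ell+1)$,
\[
\Pr[|G|\ge D]\le(n\pi)^D/D!\le(e/6)^D\le\varepsilon .
\]
Give each user one of $M=\lceil\varepsilon^{-2}\rceil$ labels. Under a uniformly random assignment, two good users share a label with probability at most $(n\pi)^2/M\le\varepsilon$. Fix an assignment for which this bound holds.

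The roll call uses a form of superimposed code [18]. We need sets of labels $T_1,\dots,T_R$ with the following property: for any two labels $x,y$ and any set $Z$ of $D$ other labels, some $T_q$ contains $x$ and $y$ and is disjoint from $Z$. Put each label in each set independently with probability $1/(D+1)$. A given set serves a given triple $(x,y,Z)$ with probability at least $1/(e(D+1)^2)$, and there are at most $M^{D+2}$ triples. By the union bound, a suitable family exists with $R=O(D^3\ln M)=O(\ell^4)$.

In slot $q$ of the roll call, the good users with labels in $T_q$ transmit. A good user with label $x$ declares $y$ present if every slot with $\{x,y\}\subseteq T_q$ was a collision. If $|G|<D$, the good users have distinct labels and no channel changes, then each good user learns exactly the labels present.

The roll call is followed by $L=\lceil\varepsilon^{-2/3}\rceil$ data slots, used as follows.
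\begin{itemize}
\item The user of $G$ with the least label transmits whenever it is good.
\item The user with the next label probes every $k=\lceil\sqrt{2/\beta}\,\rceil$ slots, and takes over after a collision-free probe.
\item A user outside $G$ that becomes good transmits until its first collision.
\item All other users are silent.
\end{itemize}

Call the frame regular if its initial good set has fewer than $D$ users, with distinct labels, and there is at most one channel change, which is not in the roll call. While at most $D$ users are good, the probabilities of a change in a slot sum to at most $D\beta+n\alpha=O(\varepsilon\ell)$. The probability of an irregular frame is thus
\[
O\big(\varepsilon+\varepsilon\ell R+(\varepsilon\ell L)^2\big)=O(\varepsilon^{2/3}\ell^2).
\]
A regular frame with $|G|\le1$ wastes at most one data slot. For $|G|\ge2$, the waste consists of the probes, at most one other collision, and the wait for a probe after the first user fades. Its expected contribution is at most
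\[
\frac Lk+1+\beta\Big(\frac Lk+1\Big)\frac{k(k-1)}2\le L\sqrt{2\beta}+O(1).
\]
Counting the roll call and all irregular frames as entirely wasted, we obtain from Lemma 1
\[
\lambda_{\max}\ge P_1-P_2\sqrt{2\beta}-O(\varepsilon^{2/3}\ell^4).
\]
Since $\varepsilon^{2/3}\ell^4=O(\varepsilon^{5/8})$, the proof is complete.

\end{document}
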